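\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Simultaneous Determination of Bounded Measurable Diffusion and Absorption Coefficients in the Plane from One Modulation Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of both coefficients of $-\nabla\cdot(a\nabla u)+bu=0$ from the full Cauchy data on a bounded Lipschitz domain in the plane. The scalar coefficient $a$ is real, measurable and bounded between positive constants. The coefficient $b$ is complex and lies in $L^p$ for some $p>1$. We prove that the data determine $(a,b)$ exactly up to the Liouville gauge. Hence, when the speed of light is known, planar diffuse optical tomography at any one nonzero modulation frequency determines bounded measurable diffusion and absorption coefficients. Among media whose diffusion coefficient takes countably many values, both $a$ and $b$ are determined, with no condition on the interfaces. The proof bounds a Fredholm series in $b$ by means of real point scatterers, to which quasiconformal methods apply. As an application, with repeated noisy measurements of the full data, Bayesian level-set posteriors are consistent at prior-almost every medium.
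\end{abstract}

\noindent\textbf{AMS classification:} 35R30, 35J15, 30C62, 62F15.

\section{Introduction}
This article concerns the identifiability of two rough coefficients in a planar elliptic equation. The question comes from Diffuse Optical Tomography (DOT), where light measured at the surface of a body is used to image diffusion and absorption inside it. Abhishek, Strauss and Khan \cite{ASK} reconstruct both quantities with level-set priors and prove that the posterior depends continuously on the data. Whether the data single out the medium is a separate question, and we address it here for complete data.

\subsection{The two-coefficient identification problem}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and consider
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla u)+bu=0\quad\text{in }\Omega .
\end{equation}
In DOT, $a$ is the diffusion coefficient and $b=q+i\omega$, where $q$ is the absorption and $\omega$ is the modulation frequency divided by the speed of light. Arridge and Lionheart \cite{AL} observed that the substitution $u\mapsto gu$ can change both coefficients without changing the data. We call this change a gauge transformation. There are two standard ways to exclude it. One is to modulate the light, so that $\omega\neq0$. The other is to assume that $a$ is piecewise constant, as in the theorem of Harrach \cite{H09} on which \cite{ASK} relies. The usual justifications require smooth coefficients in the first case and regular interfaces in the second. Tissue parameters jump, and the level sets of a continuous Gaussian field can be fractal.

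\emph{We show that if $a$ is real, measurable and bounded between positive constants, and $b\in L^p(\Omega;\C)$ with $p>1$, then the gauge is the only obstruction to recovering $(a,b)$ from the full Cauchy data.} This is Theorem \ref{main}. It implies that both remedies work without any regularity (Corollary \ref{dot}). We assume no smallness of $a-1$, $\Re b$ or $\Im b$.

\subsection{The point scatterer approach}
If $b$ is real and nonnegative, one can divide $u$ by a positive solution and apply the theorem of Astala and P\"aiv\"arinta \cite{AP}. If $b$ is not real, this division produces a complex conductivity. Solutions are then no longer related to quasiregular maps, and the topological arguments of \cite{AP} are unavailable.

We construct solutions modeled on $\Im\int_0^{\sqrt n(z-z_0)}e^{-t^2}dt$. They are small in a horizontal double sector with vertex $z_0$, and their flux across this sector concentrates at $z_0$. The data determine them outside $\Omega$ up to a factor, so Green's formula recovers $u(z_0)$ up to a factor.

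To estimate these solutions we expand them in a Fredholm series in $b$. The $m$-th kernel of the series is a determinant that depends only on $a$. It is the top coefficient of a polynomial describing $m$ point scatterers in the medium $a$. This polynomial is affine in the strength of each scatterer, so its coefficients are controlled by its values at \emph{real} strengths. For real strengths, a quasiconformal change of variables reduces the problem to an explicit one for the Laplacian. The change of variables depends on the strengths. We control this dependence through the fact that an affine function cannot change sign twice.

\subsection{Related Research}
For $b=0$, planar uniqueness is due to Nachman \cite{Na} for conductivities with two derivatives and to Astala and P\"aiv\"arinta \cite{AP} for bounded measurable ones. Harrach \cite{H26} recently extended the latter theorem to local data. For $a=1$, Bukhgeim \cite{Bu} introduced solutions with quadratic phase. Uniqueness for $L^p$ potentials with $p>1$ was obtained in 2026 by C\^arstea and Wang \cite{CW} and by Feizmohammadi \cite{Fe}. General operators with smooth coefficients are treated in \cite{IUY}, and complex conductivities with at least one bounded derivative in \cite{Fr,LTV}. Harrach \cite{H09,H12} determined both coefficients, or described what can be determined, for real piecewise regular media. We know of no earlier uniqueness theorem that allows both a measurable $a$ and a non-real $b$. In three dimensions a counterexample with measurable $a$ and $b=0$ is given in \cite{OA}.

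Several of our tools have a history. The quadratic phase is Bukhgeim's. The quasiconformal representation of real solutions is classical, see \cite{AM,AIM}. Lemma \ref{id} is a variant of \cite[Theorem 7.2]{AP} and \cite[Lemma 4]{H26}. The control of a matrix through its real diagonal perturbations was suggested by the work of Rump \cite{Ru}. Formula \eqref{probe} is of the type of Carleman's formulas \cite{Ai}.

\subsection{Organization}
Section \ref{s2} formulates the problem. Section \ref{s3} treats the model functions and the equation with $b=0$. Section \ref{s4} contains the estimates for point scatterers, and Section \ref{s5} sums the Fredholm series. The main theorem and its consequences are proved in Section \ref{s6}. Section \ref{s7} concludes.

\section{Mathematical formulation of the problem}\label{s2}
We identify $\R^2$ with $\C$. We write $D(x,r)$ for discs, $\D=D(0,1)$ and $\br\xi=1+|\xi|$.

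\begin{definition}
A pair $(a,b)$ is \emph{admissible} if $a$ is real and measurable with $K^{-1}\le a\le K$ for some $K>1$, and $b\in L^p(\Omega;\C)$ for some $1<p<\infty$.
\end{definition}

Let $B(u,v)=\int_\Omega(a\nabla u\cdot\nabla v+buv)$, without complex conjugation. The set of Cauchy data is
\[
\mathcal C(a,b)=\{(u|_{\partial\Omega},\,a\partial_\nu u):\ u\in H^1(\Omega)\text{ solves \eqref{pde}}\},
\]
where $a\partial_\nu u$ is the functional $v|_{\partial\Omega}\mapsto B(u,v)$. If $\Re b$ has a positive lower bound, knowing $\mathcal C(a,b)$ is the same as knowing the Neumann-to-Robin map $\mathcal R_{a,b}:-a\partial_\nu u\mapsto u+2a\partial_\nu u$. The measurements in \cite{ASK} are a finite version of this map.

\begin{definition}\label{gauge}
Two admissible pairs, with forms $B_1$ and $B_2$, are \emph{gauge equivalent} if there is a positive $g\in C(\overline\Omega)$ with $g-1\in H^1_0(\Omega)$ such that
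\begin{equation}\label{geq}
a_1=g^2a_2,\qquad B_2(g,\phi)=\int_\Omega b_1g^{-1}\phi\quad\text{for all }\phi\in H^1(\Omega).
\end{equation}
\end{definition}
The second condition says that $b_1=g^2b_2-g\nabla\cdot(a_2\nabla g)$ and $a_2\partial_\nu g=0$.

After a dilation we assume $\overline\Omega\subset\D$. We extend the coefficients by $a=1$ and $b=0$, and put $L_0=-\nabla\cdot a\nabla$ and $L=L_0+b$. In Sections \ref{s3} and \ref{s4}, positive constants $c,C$ depend only on $K$ and $p$, except inside arguments about a fixed sequence. We write $A\asymp A'$ for $cA\le A'\le CA$. We use the following standard facts.

\smallskip\noindent\emph{Elliptic estimates.} If $u\in H^1_{loc}$ and $L_0u\in L^s_{loc}$ with $s>1$, then $u\in W^{1,r}_{loc}$ for some $r>2$, with the corresponding interior estimate \cite{Me}. This applies to solutions of $Lu=0$, which are therefore continuous. Real solutions of $L_0u=0$ obey the maximum principle. The Dirichlet Green function of $L_0$ in a disc of radius $R$ is symmetric, tends to $+\infty$ at its pole, and lies between $0$ and $C\log(4R/|z-x|)$, see \cite{CL}.

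\smallskip\noindent\emph{Quasiconformal maps} \cite{AIM}. A $K$-quasiconformal map $\psi$ of $\C$ changes Dirichlet integrals by at most a factor $K$, and it is quasisymmetric:
\begin{equation}\label{qs}
\frac{|\psi(y)-\psi(x)|}{|\psi(z)-\psi(x)|}\le C\max(r^K,r^{1/K}),\qquad r=\frac{|y-x|}{|z-x|}.
\end{equation}
If $|\nu|\le\frac{K-1}{K+1}1_\D$, the equation $\bar\partial\varphi=\nu\partial\varphi$ has a unique $K$-quasiconformal solution with $\varphi(z)=z+O(1/z)$ at infinity. These \emph{principal} maps form a compact family for uniform convergence, depend continuously on $\nu$ for a.e.\ convergence, and satisfy
\begin{equation}\label{holder}
|\varphi(z)-\varphi(x)|\ge c\min(1,|z-x|)^K .
\end{equation}
Every local $H^1$ solution of the same equation is a holomorphic function of $\varphi$ (Stoilow factorization).

\smallskip\noindent\emph{Stream functions.} A real solution of $L_0h=0$ has locally a stream function $v$, with $\nabla v=a(-\partial_yh,\partial_xh)$. The function $f=h+iv$ satisfies $\partial f=(1+a)\partial h$ and
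\begin{equation}\label{belt}
\bar\partial f=\mu\,\overline{\partial f},\qquad \mu=\frac{1-a}{1+a}.
\end{equation}
It is quasiregular. So on a connected set, either $h$ is constant or $\nabla h\ne0$ a.e.

\section{Preliminary Results}\label{s3}
We begin with the model functions for the Laplacian. Put
\[
U_0(\xi)=\frac1{\sqrt\pi}\Im\int_0^\xi e^{-t^2}dt,\qquad W(\xi)=\frac{|e^{-\xi^2}|}{\br\xi},\qquad \mathsf E(w)=\frac1{2\pi}\Re E_1(w),
\]
where $E_1(w)=\int_w^{+\infty}e^{-t}t^{-1}dt$. Near $0$ we have $2\pi\mathsf E(w)=-\log|w|-\gamma_E+O(|w|)$, with $\gamma_E$ Euler's constant.

Fix a smooth function $\chi(\eta)\in[0,1]$ of $\Im\eta$, equal to $1$ for $\Im\eta\ge1$ and to $0$ for $\Im\eta\le-1$. For $\pm\Im\eta\le1$ let $\beta_\pm(\eta)=-\pi^{-1/2}\int_{\R\pm2i}e^{-t^2}(t-\eta)^{-1}dt$. Set $\beta=\chi\beta_-+(1-\chi)\beta_+$, so that $|\beta(\eta)|\le C/\br\eta$, and define
\[
\Gamma(\xi,\eta)=\frac1{2\pi}\Re\int_\xi^{+\infty}e^{\eta^2-t^2}\Big(\frac1{t-\eta}+\beta(\eta)\Big)dt .
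\]
The residue is real, so $\Gamma$ does not depend on the path, and $-\Delta_\xi\Gamma=\delta_\eta$. By the choice of $\beta_\pm$, the function $\Gamma(\cdot,\eta)$ tends to $0$ at both ends of the real axis. Its upward flux $\int\partial_y\Gamma\,dx$ through a horizontal line below $\eta$ is $1-\chi(\eta)$. The upward flux of $U_0$ is $1$.

\begin{lemma}\label{model}
\begin{enumerate}
\item We have $|U_0|\le CW$, $|\nabla U_0|\le C\br\xi W$ and
\begin{equation}\label{gam}
|\Gamma(\xi,\eta)|\le C\frac{W(\xi)}{W(\eta)}\Big[\log\Big(1+\frac1{\br\eta|\xi-\eta|}\Big)+\br\eta^{-2}\Big].
\end{equation}
\item As $\eta\to\infty$, $\Gamma(\eta+\frac w{2\eta},\eta)-\mathsf E(w)\to0$ locally uniformly in $w\in\C$.
\item There is an absolute constant $M_1\ge1$ with the following property. Along any path on which the oscillation of $\Im\xi^2$ exceeds $M_1$, the quotient $U_0/W$ takes successively a value above $\frac15$, a value below $-\frac15$ and a value above $\frac15$.
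\end{enumerate}
\end{lemma}
\begin{proof}
The asymptotic expansion of the error function gives
\[
U_0/W=(2\sqrt\pi)^{-1}\sin(\Im\xi^2+\arg\xi)+O(1/|\xi|).
\]
The bounds on $U_0$ follow from this and the definition. If $M_1$ is large, a path as in (3) has a subpath on which $|\Im\xi^2|$ is large and varies by $6\pi$. This subpath stays in one quadrant, which proves (3).

For \eqref{gam}, integrate along a ray $t=\xi+se$. Choose $e$ among the four numbers $\pm e^{\pm i\pi/6}$ so that $\Re(\xi e)\ge|\xi|/2$. Then $\Gamma\to0$ along the ray, and $|e^{-t^2}|\le C|e^{-\xi^2}|e^{-s\br\xi}$. Put $r=|\xi-\eta|$ and $X=\br\xi r$. If the ray meets the disc about $\eta$ of radius $d=\frac12\min(r,\br\xi^{-1},\br\eta^{-1})$, go around that disc. On it $|e^{-t^2}|$ varies by a bounded factor, and $r/d\le C(1+X)^2$.

Apart from the factor $C|e^{\eta^2-\xi^2}|$, the term $1/(t-\eta)$ contributes at most $\min(1,1/X)$ for $s\le r/2$. It contributes $e^{-X/2}(1+\log(r/d))$ for $r/2\le s\le2r$, and $\log(1+1/X)$ for $s\ge2r$. Hence
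\[
|\Gamma|\le C|e^{\eta^2-\xi^2}|\big[\log(1+1/X)+\br\xi^{-1}\br\eta^{-1}\big].
\]
This implies \eqref{gam}. Indeed, if $\br\xi\le2\br\eta$, use that $y\log(1+1/(yr))$ increases with $y$. Otherwise $r\ge1$, and we use $\log(1+1/X)\le1/X$.

In (2) the gradient of the difference tends to zero locally uniformly, by the definition of $\Gamma$. The additive constant tends to zero by \eqref{gam} at large positive $w$.
\end{proof}

The next lemma says that a quasiconformal deformation which nearly preserves $\Im\xi^2$ keeps a thin horizontal sector inside the region where $W$ is small.

\begin{lemma}\label{sector}
There is $\theta=\theta(K)\in(0,\frac12)$ with the following property. Let $\Sigma=\{|\Im\xi|\le\theta|\Re\xi|+2\}$, $\gamma=2/K^2$ and $M\ge1$. Suppose that $\psi$ is joined to the identity by a continuous path of $K^2$-quasiconformal maps of $\C$, all satisfying $|\Im\psi(\xi)^2-\Im\xi^2|\le M$. Then
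\[
W(\psi(\xi))\le e^{CM}\br{\psi(\xi)}^{-2}e^{-c|\xi|^\gamma}\qquad(\xi\in\Sigma).
\]
\end{lemma}
\begin{proof}
It suffices to show on $\Sigma$ that
\[
\Re\psi^2\ge\tfrac12|\psi|^2-CM,\qquad|\psi|^2\ge c|\xi|^\gamma-CM .
\]
Passing to $\psi(\sqrt M\xi)/\sqrt M$, we may assume $M=1$. By \eqref{qs}, the set $\psi(D(0,2))$ lies between two discs about $\psi(0)$ of radii $R$ and $CR$. The oscillation of $\Im w^2$ on this set is between $6$ and $10$, so $R(|\psi(0)|+R)\asymp1$. Along the path, the images of $\pm(1+i)$ stay in the first and third quadrants. Thus $|\psi(0)|\le CR$, and so $R\asymp1$ and $|\psi(0)|\le C$. Now \eqref{qs} gives the second inequality and a bound for $\psi$ on bounded sets.

For large real $\xi$, the point $\psi(\xi)$ is large and $|\Im\psi(\xi)^2|\le1$ all along the path. So $\psi(\xi)$ remains near the real axis. For large $\xi\in\Sigma$, \eqref{qs} gives $|\psi(\xi)-\psi(\Re\xi)|\le C\theta^{1/K^2}|\psi(\Re\xi)|$. The first inequality follows if $\theta$ is small.
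\end{proof}

We now turn to $L_0$. Fix $z_0\in\D$ and a large integer $n$.

\begin{definition}
A real function $h$ is of \emph{Gaussian type} if it is harmonic for $|z|>1$, the function $e^{n(z-z_0)^2}\partial h$ is bounded near infinity, and $h\to0$ at both ends of the real axis. A complex function is of Gaussian type if its real and imaginary parts are. Its \emph{flux} is $\F(h)=\int_{\Im z=-2}\partial_yh\,dx$.
\end{definition}

For distinct $x_1,\dots,x_m\in\Omega$, with $m\ge0$, let $E$ be the space of real $h$ of Gaussian type with $L_0h=\sum s_j\delta_{x_j}$ for some real $s_j=s_j(h)$. This means that $h$ is an $H^1_{loc}$ solution away from the $x_j$, and that near $x_j$ it differs from $s_j$ times a Green function by an $H^1$ solution. For $h\in E\setminus\{0\}$ let $\varphi_h$ be the principal map with $\nu=\mu\,\bar\partial h/\partial h$, and put
\[
\xi_h=\sqrt n(\varphi_h-z_0),\qquad\eta_j=\eta_j(h)=\xi_h(x_j),\qquad\Theta_h=\Im\xi_h^2 .
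\]
We call $\Theta_h$ the \emph{phase} of $h$.

\begin{lemma}\label{rep}
For $h\in E\setminus\{0\}$ we have $h=U\circ\xi_h$, where
\begin{equation}\label{U}
U=\lambda U_0+\sum_js_j\Gamma(\cdot,\eta_j),\qquad\lambda=\lambda(h)=\F(h)-\sum_js_j\big(1-\chi(\eta_j)\big).
\end{equation}
In particular, $e^{\xi^2}\partial U$ is a rational function with at most $m$ zeros and $m$ poles.
\end{lemma}
\begin{proof}
By \eqref{belt}, $h+iv$ is locally a holomorphic function of $\xi_h$. So $U=h\circ\xi_h^{-1}$ is harmonic off the $\eta_j$. It grows at most logarithmically at $\eta_j$, and its conjugate has period $-s_j$ there. Hence $-\Delta U=\sum s_j\delta_{\eta_j}$.

Near infinity, $\xi_h^2-n(z-z_0)^2$ is bounded. So $e^{\xi^2}\partial U$ is bounded there, and $U\to0$ at both ends of the real axis. By Liouville's theorem, the $\partial$-derivative of $U-\sum s_j\Gamma(\cdot,\eta_j)$ is a multiple of $e^{-\xi^2}$. This function vanishes at both ends, so it is a real multiple of $U_0$. Comparing fluxes gives $\lambda$.
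\end{proof}

The first part of this proof is local. It shows that a solution of $L_0h=0$ in a punctured disc, with logarithmic growth and zero flux around the puncture, extends to a solution in the disc.

\begin{lemma}\label{exist}
There is a unique solution $h_0$ of $L_0h_0=0$ of Gaussian type with $\F(h_0)=1$. Write $\xi_0,\Theta_0$ for $\xi_{h_0},\Theta_{h_0}$. For $x\in\Omega$ there is a unique $\G(\cdot,x)$ of Gaussian type with
\[
L_0\G(\cdot,x)=\delta_x,\qquad\F(\G(\cdot,x))=1-\chi(\xi_0(x)).
\]
For fixed $n$, the Gaussian bounds are uniform in $x$, and $\G(z,x)=O(1+|\log|z-x||)$ for bounded $z$.
\end{lemma}
\begin{proof}
By Lemma \ref{rep} with $m=0$, a solution of Gaussian type with zero flux vanishes. This proves uniqueness.

Let $S$ be the operator with kernel $\Gamma(\xi,\eta)-(1-\chi(\eta))U_0(\xi)$, where $\xi=\sqrt n(z-z_0)$ and $\eta=\sqrt n(x-z_0)$. This kernel differs from the Newtonian one by a smooth function. The operator produces functions of Gaussian type with zero flux. For $f\in H^{-1}$ supported in $\D$, we solve $L_0h=f$ in the form $h=S(f+\nabla\cdot(a-1)X)$ with $X=\nabla h\in L^2(\D)^2$. With the Newtonian kernel in place of $S$, the equation for $X$ is uniquely solvable by the Lax--Milgram lemma. The actual equation is a compact perturbation of that one, and it is injective by uniqueness. So it is boundedly solvable.

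Apply this to correct $U_0(\sqrt n(z-z_0))$, which gives $h_0$. Next multiply the Green function of $L_0$ in $\D$ by a cutoff equal to $1$ near $\overline\Omega$, correct it in the same way, and add a multiple of $h_0$. This gives $\G$.
\end{proof}

Thus $h_0,\G(\cdot,x_1),\dots,\G(\cdot,x_m)$ form a basis of $E$. The quantities $\varphi_h$, $\eta_j$ and $\lambda$ are continuous on $E\setminus\{0\}$. So is $\|\Theta_h-\Theta_0\|_\infty$, because a difference of two phases is bounded and harmonic outside $\overline\D$.

\begin{lemma}\label{id}
Fix $m$, and for each $n$ let $h_n\in E\setminus\{0\}$. Then $\varphi_{h_n}(z)\to z$ uniformly as $n\to\infty$.
\end{lemma}
\begin{proof}
Write $\varphi_n=\varphi_{h_n}$. In the variable $\zeta=\varphi_n-z_0$, the derivative of $h_n+iv_n$ is $e^{-n\zeta^2}R_n(\zeta)$, with $R_n$ rational of degree at most $m$. Along a subsequence $\varphi_n\to\varphi$, $|\partial\varphi_n|\rightharpoonup k$ in $L^2_{loc}$, and the zeros and poles of $R_n$ converge on the sphere.

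Take $\zeta_*\ne0$ different from their limits. Near $\zeta_*$ the quotient $R_n'/R_n$ is bounded. Let $F_n$ be the primitive of $e^{-n\zeta^2}R_n$ that vanishes at the nearby point where $\zeta^2=\zeta_*^2+r$, with $r>0$ small. Integrating by parts along segments in the variable $\zeta^2$ gives
\[
F_n=-e^{-n\zeta^2}R_n\,(2n\zeta)^{-1}(1+O(1/n))\quad\text{near }\zeta_* .
\]
The function $f_n=F_n(\varphi_n-z_0)$ solves \eqref{belt}. For rational $\tau$ with $|\tau|\le\frac{K-1}{K+1}$, the functions $n^{-1}\log(f_n-\tau\bar f_n)$ converge uniformly to $-(\varphi-z_0)^2$ after subtracting constants. Their $\bar\partial$-derivatives are bounded by $C|\mu-\tau||\partial\varphi_n|$. Hence $|\bar\partial(\varphi-z_0)^2|\le C|\mu-\tau|k$ a.e.\ for every such $\tau$. So $\varphi$ is holomorphic off finitely many points. Being principal, it is the identity.
\end{proof}

\section{Modeling the absorption by real point scatterers}\label{s4}
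For $h\in E\setminus\{0\}$, the \emph{wavelength} $\rho_h(x)$ is the largest $\rho$ such that $|\Theta_h-\Theta_h(x)|<\pi$ on $D(x,\rho)$. We write $\rho_0=\rho_{h_0}$. The oscillation of $\Im\xi^2$ on $D(\eta,R)$ is comparable to $R(|\eta|+R)$. So \eqref{qs} and \eqref{holder} give
\begin{equation}\label{wave}
\br{\xi_h(x)}\,|\xi_h(z)-\xi_h(x)|\asymp1\quad\text{for }|z-x|=\rho_h(x),\qquad\rho_h(x)\le Cn^{-1/(2K)}.
\end{equation}
If $\|\Theta_h-\Theta_0\|_\infty\le M$ with $M\ge1$, then $\br{\xi_h(x)}|\xi_h(z)-\xi_h(x)|\le CM$ on $D(x,\rho_0(x))$. The same holds with the roles of $h$ and $h_0$ exchanged. By \eqref{qs},
\begin{equation}\label{wave2}
(CM)^{-K}\le\rho_h(x)/\rho_0(x)\le(CM)^K .
\end{equation}

Let $G_x$ be the Green function of $L_0$ with pole $x$ in $D(x,c_0\rho_0(x))$, where $c_0=e^{-\gamma_E}/\pi$. The \emph{regular parts}
\[
r_j(h)=\big(h-s_j(h)G_{x_j}\big)(x_j)
\]
are linear functionals on $E$. Put $\varrho(x)=(\G(\cdot,x)-G_x)(x)$. For fixed $n$ this is a bounded Borel function on $\Omega$. Let $\mathsf G$ be the $m\times m$ matrix with off-diagonal entries $\G(x_i,x_j)$ and diagonal entries $\varrho(x_i)$. For $t\in\R^m$ define
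\[
P_t(z)=\det\begin{pmatrix}h_0(z)&\big(\G(z,x_j)\big)_j\\ \big(t_ih_0(x_i)\big)_i&\big(\delta_{ij}+t_i\mathsf G_{ij}\big)_{ij}\end{pmatrix},\qquad d(t)=\det(\delta_{ij}+t_i\mathsf G_{ij}).
\]
In our basis of $E$, the last $m$ rows are the equations of the subspace
\[
Z_t=\{h\in E:\ s_j(h)=-t_jr_j(h)\text{ for all }j\}.
\]
This subspace describes point scatterers of strengths $t_j$. Thus $P_t\in Z_t$, and $P_t\ne0$ exactly when $\dim Z_t=1$. The coefficient of $h_0$ in $P_t$ is $d(t)$. Both $P_t$ and $d(t)$ are affine in each $t_j$. We denote their coefficients of $t_1\cdots t_m$ by $H_m(z;x)$ and $d_m(x)$, where $x=(x_1,\dots,x_m)$. These are the kernels of the Fredholm series.

Fix $\alpha=\frac14(1-\frac1p)$ and $M_0=3M_1+6$. Put
\[
\delta=n^{-\alpha/(2K)},\qquad N_j=\log(m+3)+\delta\sum_{l\ne j}|x_j-x_l|^{-2\alpha}.
\]
A small constant $\varepsilon=\varepsilon(K,p)\in(0,\frac12)$ will be chosen in Lemma \ref{step}.

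\begin{definition}\label{reg}
A function $h\in E\setminus\{0\}$ is \emph{tame} if
\[
\lambda>0,\qquad|s_j|\le\varepsilon\lambda W(\eta_j)/N_j\ \text{ for all }j,\qquad\|\Theta_h-\Theta_0\|_\infty\le M_0(m+3).
\]
\end{definition}
Tame functions form a cone. It is closed in $E\setminus\{0\}$, since $\lambda=0$ would force all $s_j=0$ and hence $h=0$. A tame function for which all inequalities are strict is an interior point of the cone.

\begin{lemma}\label{point}
Let $m\ge1$ and let $h$ be tame. Then $\sum_j\br{\eta_j}^{-2}N_j^{-1}\le C$. If $x_i$ is a scatterer nearest to $z$ and $\xi=\xi_h(z)$, then
\begin{equation}\label{p1}
|h(z)-\lambda U_0(\xi)|\le C\varepsilon\lambda W(\xi)\Big[1+\frac1{N_i}\log\Big(1+\frac1{\br{\eta_i}|\xi-\eta_i|}\Big)\Big].
\end{equation}
Moreover, for every $i$,
\begin{equation}\label{p2}
|r_i(h)-\lambda U_0(\eta_i)|\le C\big(\varepsilon^{1/K}+\varepsilon\log\tfrac1\varepsilon\big)\lambda W(\eta_i).
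\end{equation}
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{dyadic}
\sum_{j\ne i}\frac{|\xi-\eta_j|^{-\alpha/K}}{N_j}\le C\sum_{j\ne i}\frac{\delta\min(1,|z-x_j|)^{-\alpha}}{N_j}\le C .
\end{equation}
The first inequality is \eqref{holder}. The terms with $|z-x_j|\ge1$ have a bounded sum, because $N_j\ge c\delta(m-1)$. Suppose that $m_k$ indices $j\ne i$ satisfy $2^{-k-1}\le|z-x_j|<2^{-k}$. Each of these points has at least $m_k$ other scatterers, counting $x_i$, within distance $2^{1-k}$. So $N_j\ge c\delta m_k2^{2\alpha k}$, and together these terms contribute at most $C2^{-\alpha k}$. This proves \eqref{dyadic}.

Taking $z=\xi_h^{-1}(0)$ gives the first assertion. Then \eqref{p1} follows from \eqref{U}, \eqref{gam}, \eqref{dyadic} and the inequality $\log(1+1/y)\le Cy^{-\alpha/K}$.

For \eqref{p2}, let $\ell$ be the distance from $x_i$ to the other scatterers. Put $r=\min(\varepsilon\rho_h,c_0\rho_0,\ell/2)$, with wavelengths taken at $x_i$. By \eqref{wave}, either wavelength $\rho$ satisfies $\log^+(\rho/\ell)\le C(\rho/\ell)^\alpha\le CN_i$. With \eqref{wave2} this gives
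\[
\log(\rho_h/r)+\log(\rho_0/r)\le C\big(N_i+\log\tfrac1\varepsilon\big).
\]
On the circle $|z-x_i|=r$ we have
\[
c(r/\rho_h)^K\le\br{\eta_i}|\xi-\eta_i|\le C\varepsilon^{1/K},\qquad0\le G_{x_i}\le C\log(4\rho_0/r).
\]
By \eqref{p1} and the gradient bound for $U_0$, the function $h-s_iG_{x_i}-\lambda U_0(\eta_i)$ is bounded on this circle by the right side of \eqref{p2}. It solves $L_0u=0$ inside, so the maximum principle finishes the proof.
\end{proof}

We record one consequence. Suppose that $h'$ is joined to $h$ by a path of tame functions, any two of whose phases differ by at most $M\ge1$. If $\chi(\eta_j(h))\ne\chi(\eta_j(h'))$, then $\eta_j(\tilde h)\in\Sigma$ for some $\tilde h$ on the path. Lemma \ref{sector} for $\psi=\xi_h\circ\xi_{\tilde h}^{-1}$ gives $W(\eta_j(h))\le e^{CM}\br{\eta_j(h)}^{-2}$. Therefore
\begin{equation}\label{cross}
\sum_j|s_j(h)|\,\big|\chi(\eta_j(h))-\chi(\eta_j(h'))\big|\le\varepsilon e^{CM}\lambda(h).
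\end{equation}

The next lemma is the central step. Its constants do not depend on $m$ or $n$.

\begin{lemma}\label{step}
If $\varepsilon$ is small enough, the following holds. Suppose that every point of a segment $[h',h'']\subset E$ is tame. Then any two phases on the segment differ by at most $M_0$, and $\lambda(h')\le4\lambda\big(\frac{h'+h''}2\big)$.
\end{lemma}
\begin{proof}
For small $\varepsilon$, \eqref{p2} gives $|r_i-\lambda U_0(\eta_i)|\le\frac15\lambda W(\eta_i)$, with $\lambda>0$. Along the segment $r_i$ is affine, so it cannot change sign twice. By Lemma \ref{model}(3), the oscillation of $\Theta_h(x_i)$ along the segment is at most $M_1$.

Now fix any other point $z$, with nearest scatterer $x_i$. Call $h$ \emph{close} if $\br{\eta_i}|\xi_h(z)-\eta_i|\le1$. For close $h$ we have $|\Theta_h(z)-\Theta_h(x_i)|\le3$. For the other $h$, \eqref{p1} gives $|h(z)-\lambda U_0(\xi_h(z))|\le\frac15\lambda W(\xi_h(z))$. Since $h(z)$ is affine, $\Theta_h(z)$ oscillates by at most $M_1$ on each subinterval without close points. Its total oscillation is therefore at most $3M_1+6=M_0$.

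Let $h^*$ be the midpoint, and consider the linear functional
\[
\Lambda(h)=\F(h)-\sum_js_j(h)\big(1-\chi(\eta_j(h^*))\big).
\]
By \eqref{U} and \eqref{cross}, $|\Lambda-\lambda|\le\varepsilon e^{CM_0}\lambda\le\lambda/2$ on the segment if $\varepsilon$ is small. In particular $\Lambda(h'')>0$. Hence $\lambda(h')\le2\Lambda(h')\le4\Lambda(h^*)=4\lambda(h^*)$.
\end{proof}

\begin{prop}\label{bound}
For all $m\ge0$, all distinct $x_j\in\Omega$, and all $z\ne x_j$ with $\xi_0(z)\in\Sigma$,
\[
|d_m(x)|\le C^m\prod_jN_j,\qquad|H_m(z;x)|\le C^{m+1}e^{-c|\xi_0(z)|^\gamma}\Big(1+\sum_i|z-x_i|^{-\alpha}\Big)\prod_jN_j .
\]
\end{prop}
\begin{proof}
For $m=0$ we have $d_0=1$ and $H_0=U_0\circ\xi_0$, so let $m\ge1$. Put $Q=\{t:|t_j|\le\varepsilon'/N_j\}$. By \eqref{p2}, a tame function has $|r_j|\le C\lambda W(\eta_j)$. Fix $\varepsilon'=\varepsilon'(K,p)$ so small that, for $t\in Q$, every tame $h\in Z_t$ satisfies the inequalities for $s_j$ in Definition \ref{reg} strictly.

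We claim that $P_t$ is tame for all $t\in Q$. Consider the set of $\sigma\in[0,1]$ such that this holds on $\sigma Q$. It is an interval containing $0$, since $P_0=h_0$. If $\sigma$ belongs to it, move from $0$ to $t\in\sigma Q$ one coordinate at a time. Lemma \ref{step} gives
\begin{equation}\label{walk}
\|\Theta_{P_t}-\Theta_0\|_\infty\le M_0m,\qquad\lambda(P_t)\le4^m .
\end{equation}
All inequalities in Definition \ref{reg} are then strict, so the interval is relatively open.

To see that it is closed, suppose that the claim holds on $\sigma Q$ for all $\sigma<\sigma_*$, and let $t\in\sigma_*Q$. Normalizing $P_{\tau t}$ and letting $\tau\uparrow1$ along a subsequence, we obtain a tame $h\in Z_t$ with $\|\Theta_h-\Theta_0\|_\infty\le M_0m$. If $\dim Z_t\ge2$, join $h$ to $-h$ by two segments in $Z_t\setminus\{0\}$. As long as this path is tame, its phase is within $M_0(m+2)$ of $\Theta_0$, and all inequalities are strict. So the whole path is tame. This is absurd, because $\lambda(-h)=-\lambda(h)$. Hence $\dim Z_t=1$. Thus $P_t\ne0$, and $P_t$ is tame as a limit of tame functions. The claim follows, and \eqref{walk} holds on $Q$.

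Computing $\F(P_t)$ from the basis of $E$ and from \eqref{U} gives
\[
d(t)=\lambda(P_t)+\sum_js_j(P_t)\big(\chi(\xi_0(x_j))-\chi(\eta_j(P_t))\big).
\]
So $|d(t)|\le C^m$ on $Q$, by \eqref{walk} and \eqref{cross}. Likewise \eqref{p1}, \eqref{walk} and Lemma \ref{sector} for $\psi=\xi_{P_t}\circ\xi_0^{-1}$ give
\[
|P_t(z)|\le C^{m+1}e^{-c|\xi_0(z)|^\gamma}\Big(1+\sum_i|z-x_i|^{-\alpha}\Big).
\]
Finally, if $P$ is affine in each variable, its coefficient of $t_1\cdots t_m$ is
\begin{equation}\label{coef}
\frac1{2^m\prod T_j}\sum_{e\in\{\pm1\}^m}e_1\cdots e_m\,P(e_1T_1,\dots,e_mT_m)
\end{equation}
for any $T_j>0$. Take $T_j=\varepsilon'/N_j$.
\end{proof}

These bounds do not yet prevent the Fredholm determinant from vanishing at a given complex $b$. For that we need the following limit, which dictates the value of $c_0$.

\begin{prop}\label{vanish}
Let $m\ge1$, and let $x_1,\dots,x_m$ be distinct Lebesgue points of $a$ off the line $\Im(z-z_0)=0$. Then $d_m(x)\to0$ as $n\to\infty$.
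\end{prop}
\begin{proof}
Fix $T>0$. If $d(t)\ne0$ on $[-T,T]^m$, then its values at the vertices are positive and have mean $d(0)=1$. So $|d_m|\le T^{-m}$ by \eqref{coef}. It therefore suffices to exclude that $d$ has a zero in this cube for infinitely many $n$. Such zeros give functions
\[
h=\sum_js_j\G(\cdot,x_j)\ne0,\qquad|s_j|\le T|r_j(h)| .
\]
We pass to subsequences freely and suppress the index $n$.

\emph{Step 1: the limit in the model plane.} By Lemma \ref{id}, $|\Im\eta_j|\to\infty$, $|\eta_j-\eta_l|\to\infty$ for $j\ne l$, and eventually $\chi(\eta_j)=\chi(\xi_0(x_j))$. Hence $\lambda(h)=0$. We may assume that one index $i$ maximizes $|s_j|/W(\eta_j)$ for all $n$, and that $s_i=1$. By \eqref{U} and Lemma \ref{model},
\begin{equation}\label{loc}
U\big(\eta_i+\tfrac w{2\eta_i}\big)-\mathsf E(w)\to0\quad\text{locally uniformly.}
\end{equation}

\emph{Step 2: blow-up at $x_i$.} Let $R=\min(\rho_h(x_i),\rho_0(x_i))$, which tends to $0$, and write $z=x_i+R\zeta$. Consider the quasiconformal maps
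\[
w(\zeta)=2\eta_i\big(\xi_h(z)-\eta_i\big),\qquad w_0(\zeta)=2\xi_0(x_i)\big(\xi_0(z)-\xi_0(x_i)\big).
\]
By \eqref{wave}, we may assume $|w(1)|\to\sigma$ and $|w_0(1)|\to\sigma_0$, where $\sigma,\sigma_0$ are finite and not both zero. We may also assume that $w/|w(1)|\to\psi$ and $w_0/|w_0(1)|\to\psi_0$, with $\psi,\psi_0$ quasiconformal maps of $\C$.

By \eqref{loc}, $h$ converges to $h_\infty=\mathsf E(\sigma\psi)$ if $\sigma>0$. If $\sigma=0$, it converges to $h_\infty=-\frac1{2\pi}\log|\psi|$ after subtracting constants. Let $v_0$ be a stream function of $h_0$. After subtracting constants and multiplying by positive numbers, $h_0+iv_0$ converges to a function $f_\infty$. This is a nonzero multiple of $e^{-\sigma_0\psi_0}$ if $\sigma_0>0$, and of $\psi_0$ if $\sigma_0=0$.

The rescaled coefficients converge in measure to $a_*=a(x_i)$, and the gradients converge weakly. So $F=\Re f_\infty+ia_*^{-1}\Im f_\infty$ is entire. It is a universal covering of $\C\setminus\{0\}$ if $\sigma_0>0$, and a homeomorphism if $\sigma_0=0$. Hence $F'=Ae^{-\kappa\zeta}$ with $A\ne0$, where $\kappa=0$ exactly when $\sigma_0=0$. Similarly $-a_*\Delta h_\infty=\delta_0$, so
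\[
2\partial h_\infty=-\frac{V(\zeta)}{2\pi a_*\zeta},\qquad V\text{ entire},\quad V(0)=1 .
\]
The function $V$ has no zeros, because $h_\infty$ and its stream function form a local homeomorphism.

\emph{Step 3: the two frequencies agree.} For real $\tau$, the function $h_\infty+\tau\Re F$ is, up to constants, a limit of rescaled nonzero elements of $E$. It has at most $m$ critical points. To see this, write these elements as in Lemma \ref{rep}, normalize their rescaled quasiconformal maps so that they converge, and apply Hurwitz's theorem to the derivatives of the holomorphic factors.

Thus $Ve^{\kappa\zeta}/\zeta$ takes every value on a line at most $m$ times. By Picard's theorem, $Ve^{\kappa\zeta}$ is a polynomial. It has no zeros, so $V=e^{-\kappa\zeta}$.

If $\kappa=0$, then $h_\infty\to-\infty$ at infinity, which forces $\sigma=0$. This is impossible, since then $\sigma_0=0$ too. So $\kappa\ne0$, $\sigma_0>0$ and
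\[
h_\infty=a_*^{-1}\mathsf E(\kappa\zeta)+A'
\]
for a real constant $A'$. This function does not tend to $-\infty$, so $\sigma>0$.

We check that $A'=0$. Along the curve $\psi^{-1}([1,\infty))$, the function $h_\infty$ tends to $0$ and its conjugate is constant. So a branch of $E_1(\kappa\zeta)$ has a finite limit along this curve, with real part $-2\pi a_*A'$. Since $\mathsf E\to-\infty$ on the negative axis, $y=\kappa\zeta$ eventually avoids that axis. In the slit plane the principal branch is $e^{-y}y^{-1}(1+O(1/y))$. It cannot have a nonzero limit along a curve to infinity, because $y+\log y$ would then converge. The other branches differ from it by imaginary constants. Hence $A'=0$.

\emph{Step 4: the regular part.} The functions $F$ and $f_\infty$ differ by a real linear map. So their continuous arguments change by $\pm\pi$ at the same points. Since $\Theta_0-\Theta_0(x_i)\to\sigma_0\Im\psi_0$, this gives $\rho_0(x_i)/R\to\pi/|\kappa|$. The rescaled discs $D(x_i,c_0\rho_0(x_i))$ therefore converge to $D(0,e^{-\gamma_E}/|\kappa|)$.

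For large $n$, the number $r_i(h)$ is the value at the center of the $L_0$-solution in that disc with boundary values $h$. It converges to the mean of $a_*^{-1}\mathsf E(\kappa\zeta)$ over the circle $|\kappa\zeta|=e^{-\gamma_E}$. This mean is $0$, which contradicts $1\le T|r_i(h)|$.
\end{proof}

\section{Complex coefficients and a probing formula}\label{s5}
We can now restore $b$. In this section constants may also depend on $\|b\|_{L^p}$. Put $S(z_0)=\{|\Im(z-z_0)|<\theta|\Re(z-z_0)|\}$.

\begin{prop}\label{probing}
Let $(a,b)$ be admissible and $z_0\in\D$. For large $n$, the solutions of $Lw=0$ in $\C$ of Gaussian type form a one-dimensional complex space. It has a generator $w_n$ with the following properties.
\begin{enumerate}
\item $w_n\to0$ in $H^1_{loc}(S(z_0))$.
\item If $\phi\in C_c^\infty(\C)$ equals $1$ near $z_0$, and $Lu=0$ near $\operatorname{supp}\phi$, then
\begin{equation}\label{probe}
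u(z_0)=\lim_{n\to\infty}\int_{\Im(z-z_0)>0}a\,(w_n\nabla u-u\nabla w_n)\cdot\nabla\phi .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: summation.} We first show that, uniformly in $z$,
\begin{equation}\label{graph}
\int_{\Omega^m}(1+|z-x_1|^{-\alpha})\prod_jN_j\,|b(x_j)|\,dx\le C^m\big(\log(m+3)+\delta m\big)^m .
\end{equation}
By the choice of $\alpha$, $\sup_y\int|b(x)||x-y|^{-4\alpha}dx\le C$. Expand $\prod N_j$. Each term is a product of factors $|x_j-x_l|^{-2\alpha}$ over the edges of a directed graph with at most one outgoing edge at each vertex. The coefficients of the terms add up to at most $(\log(m+3)+\delta m)^m$.

The cycles of such a graph are disjoint. Remove one edge from each cycle. The remaining edges form a forest, and so do the removed ones. Apply the Cauchy--Schwarz inequality to the two products and integrate each forest leaf by leaf, with $x_1$ last. This bounds each term by $C^m$ and proves \eqref{graph}.

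Define
\[
\mathbf d_n=\sum_{m\ge0}\frac1{m!}\int_{\Omega^m}d_m(x)\prod_jb(x_j)\,dx,\qquad\mathbf H_n(z)=\sum_{m\ge0}\frac1{m!}\int_{\Omega^m}H_m(z;x)\prod_jb(x_j)\,dx .
\]
We have $m!\ge(m/e)^m$ and $\delta\to0$. So for large $n$, Proposition \ref{bound} and \eqref{graph} provide a summable majorant independent of $n$. Proposition \ref{vanish} and dominated convergence give
\begin{equation}\label{series}
\mathbf d_n\to1,\qquad|\mathbf H_n(z)|\le Ce^{-c|\xi_0(z)|^\gamma}\quad\text{if }\xi_0(z)\in\Sigma .
\end{equation}

\emph{Step 2: the solution.} The operator $\G b:w\mapsto\int\G(\cdot,x)b(x)w(x)\,dx$ is Hilbert--Schmidt on $L^2(|b|\,dx)$. If $\varrho$ is replaced by $0$, then $\mathbf d_n$ is the Hilbert--Carleman determinant of $I+\G b$, and $\mathbf H_n$ is the corresponding Fredholm numerator for the right side $h_0$ \cite[Chapter VI]{Sm}. Expanding the determinants in their diagonal entries shows that $\varrho$ multiplies both series by $\exp\int\varrho b$. Hence $I+\G b$ is invertible for large $n$, and $w_n=\mathbf H_n/\mathbf d_n$ satisfies
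\[
w_n+\G bw_n=h_0 .
\]
This holds at every $z$, as one sees by expanding $H_m$ along its first row. So $Lw_n=0$, and $w_n$ is of Gaussian type. If $w$ is any such solution, then $w+\G bw$ is a multiple of $h_0$ by Lemma \ref{exist}. Thus $w$ is a multiple of $w_n$.

By Lemma \ref{id} and \eqref{series}, $w_n\to0$ locally uniformly in $S(z_0)$. For a real cutoff $\vartheta$ we have Caccioppoli's inequality
\begin{equation}\label{cacc}
\int\vartheta^2|\nabla w_n|^2\le C\int|w_n|^2\big(|\nabla\vartheta|^2+|b|\vartheta^2\big),
\end{equation}
which proves (1).

\emph{Step 3: concentration of the flux.} Put $\chi_n=\chi\circ\xi_0$. For large $n$ it vanishes on the line $\Im z=-2$. Test the equation for $w_n$ with $1-\chi_n$ above this line. The Gaussian decay in horizontal strips justifies this. By the normalization of $\G$ we obtain
\begin{equation}\label{one}
\int a\nabla w_n\cdot\nabla\chi_n=\F(w_n)+\int(1-\chi_n)\,bw_n=1 .
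\end{equation}
The gradient of $\chi_n$ is supported in the sets $Q_k=\xi_0^{-1}([k,k+1]\times[-1,1])$, $k\in\mathbb Z$. Use \eqref{series}, the quasi-invariance of Dirichlet integrals, and \eqref{cacc} with cutoffs pulled back by $\xi_0$. This gives
\[
\|\nabla\chi_n\|_{L^2(Q_k)}\le C,\qquad\sup_{Q_k}|w_n|+\|\nabla w_n\|_{L^2(Q_k)}\le Ce^{-c|k|^\gamma}.
\]
Let $Y_n=a(w_n\nabla u-u\nabla w_n)$. By \eqref{one},
\[
\Big|u(z_0)+\int\phi\,Y_n\cdot\nabla\chi_n\Big|\le C\sum_ke^{-c|k|^\gamma}\Big(\sup_{Q_k}|\phi u-u(z_0)|+\|\phi\nabla u\|_{L^2(Q_k)}\Big).
\]
Each $Q_k$ shrinks to $z_0$ by Lemma \ref{id}, so the right side tends to $0$. Since $\nabla\cdot Y_n=0$, it follows that $\int\chi_nY_n\cdot\nabla\phi\to u(z_0)$. On $\operatorname{supp}\nabla\phi$, and for large $n$, the function $\chi_n$ equals the indicator of $\{\Im(z-z_0)>0\}$ outside a fixed compact subset of $S(z_0)$. Now (1) gives \eqref{probe}.
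\end{proof}

\section{Uniqueness and posterior consistency}\label{s6}
We need a supply of solutions. For real coefficients, unique continuation is proved in \cite{Al}. The weak form needed here follows from \eqref{probe} for complex $b$ as well.

\begin{lemma}\label{runge}
A solution of $Lu=0$ in a connected open set $O$ that vanishes on a nonempty open subset is zero. If $D_1\Subset\D$ is a disc, every solution near $\overline{D_1}$ is a limit, in $H^1_{loc}(D_1)$ and locally uniformly, of solutions in $H^1(\D)$.
\end{lemma}
\begin{proof}
Let $Z$ be the interior of the zero set, and suppose $Z\ne O$. There is a disc $D'\subset Z$ with closure in $O$ and a point $y\in\partial D'\setminus Z$. Take a small disc externally tangent to $D'$ at $y$, and shift it by $\sigma$ toward $D'$. Call the result $D''$. The point $y\in D''$ has distance $\sigma$ from $\partial D''$, and distance of order $\sqrt\sigma$ from the arc $\partial D''\setminus D'$. So the harmonic measure of this arc at $y$ tends to $0$ with $\sigma$.

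For small $\sigma$, a M\"obius map therefore sends $D''$ to $D(0,\frac12)$, $y$ to $0$, and the arc into $\{|\arg z|\le\theta/4\}$. The transformed equation is admissible on a slightly larger disc, with the same $K$. Choose $\phi$ with $\nabla\phi$ supported close to the circle $|z|=\frac12$. For all $z_0$ near $0$, the integrand in \eqref{probe} is supported in a compact subset of $S(z_0)$. So $u(z_0)=0$ by Proposition \ref{probing}(1). This contradicts $y\notin Z$.

For the second assertion, let $f\in L^2(D_1)$ annihilate all solutions in $H^1(\D)$. The operator $L:H^1(\D)\to H^{-1}(\D)$ has closed range. By the closed range theorem there is $w\in H^1_0(\D)$ whose extension by zero solves $Lw=f$ in $\C$. By the first assertion, $w=0$ outside $\overline{D_1}$. So $f$ annihilates all solutions near $\overline{D_1}$. The Hahn--Banach theorem and interior estimates finish the proof.
\end{proof}

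\begin{theorem}[Main Theorem]\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. For $j=1,2$, let $a_j$ be real, measurable and bounded between positive constants, and let $b_j\in L^p(\Omega;\C)$ with $p>1$. Then $\mathcal C(a_1,b_1)=\mathcal C(a_2,b_2)$ if and only if the two pairs are gauge equivalent in the sense of Definition \ref{gauge}. In that case
\begin{equation}\label{inv}
a_1=g^2a_2\qquad\text{and}\qquad\Im b_1=g^2\Im b_2\qquad\text{a.e.}
\end{equation}
\end{theorem}
\begin{proof}
Write $L_j=-\nabla\cdot a_j\nabla+b_j$ for $j=1,2$. We will use the identity
\begin{equation}\label{liou}
B_2(gu,gv)=\int a_2g^2\nabla u\cdot\nabla v+B_2(g,guv).
\end{equation}
Suppose first that \eqref{geq} holds. Extended by $1$, the function $g$ satisfies $\nabla\cdot(a_2\nabla g)\in L^p(\C)$. So $g\in W^{1,r}_{loc}$ with $r>2$, and multiplication by $g$ is an automorphism of $H^1(\Omega)$ that preserves traces. By \eqref{liou} and density, $B_2(gu,gv)=B_1(u,v)$. Hence the Cauchy data agree. Taking imaginary parts in \eqref{geq} gives \eqref{inv}.

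Conversely, suppose that the Cauchy data agree. Given a solution $u\in H^1(\D)$ of $L_1u=0$, replace it in $\Omega$ by an $L_2$-solution with the same Cauchy data. Call the result $Tu$. By Lemma \ref{runge} it is unique, and $T$ is a linear bijection between the two solution spaces.

\emph{Step 1: $T$ is a multiplication.} Fix $z_0\in\D$, and let $w_n^j$ be the functions of Proposition \ref{probing} for $L_j$. The same replacement turns $w_n^1$ into an $L_2$-solution of Gaussian type. So $w_n^1=c_nw_n^2$ outside $\Omega$ for some $c_n\in\C$. Take $\phi\in C_c^\infty(\D)$ equal to $1$ near $\overline\Omega\cup\{z_0\}$. The integral in \eqref{probe} for $(u,w_n^1)$ is then $c_n$ times the one for $(Tu,w_n^2)$. Thus
\begin{equation}\label{cn}
u(z_0)+o(1)=c_n\big(Tu(z_0)+o(1)\big).
\end{equation}
On a small disc about $z_0$, a Neumann series gives an $L_j$-solution close to $1$. By Lemma \ref{runge}, the functionals $u\mapsto u(z_0)$ and $u\mapsto Tu(z_0)$ are therefore both nonzero. Choose $u$ outside both kernels. Then \eqref{cn} shows that $c_n$ has a finite nonzero limit, which we call $1/g(z_0)$. Using \eqref{cn} again, $Tu=gu$ in $\D$ for every solution $u$.

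Locally $g=Tu/u$ with $u\ne0$. So $g$ is continuous, has no zeros, lies in $W^{1,r}_{loc}$ for some $r>2$, and equals $1$ outside $\Omega$. By Lemma \ref{runge}, multiplication by $g$ takes $L_1$-solutions on any open subset of $\D$ to $L_2$-solutions.

\emph{Step 2: comparison of Green functions.} Let $D_1\Subset\D$ be a small disc, and let $G_j^0$ be the Green function of $-\nabla\cdot a_j\nabla$ in $D_1$. The Neumann series gives a symmetric Green function $G_j=G_j^0+O(1)$ of $L_j$.

For $y\in D_1$, the function $w=gG_1(\cdot,y)$ solves $L_2w=0$ off $y$, vanishes on $\partial D_1$, and has logarithmic growth at $y$. By the remark after Lemma \ref{rep}, $w+G_2^0(b_2w)$ is a multiple of $G_2^0(\cdot,y)$. Hence
\[
g(x)G_1(x,y)=k(y)G_2(x,y)
\]
for some $k(y)\in\C$. Since $G_2(x,y)\ne0$ for $x$ near $y$, symmetry shows that $kg$ is a constant $k_0$ on $D_1$. So $g(x)G_1(x,y)g(y)=k_0G_2(x,y)$. With the forms now integrated over $D_1$, this says that
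\[
B_2(gu,gv)=k_0B_1(u,v)\qquad\text{for }u,v\in H^1_0(D_1).
\]

\emph{Step 3: the gauge relation.} Insert $ue^{i\tau\Re z}$ and $ve^{-i\tau\Re z}$, with $u,v\in C_c^\infty(D_1)$, and compare the coefficients of $\tau^2$. We get $a_2g^2=k_0a_1$. So $a_2g^2/a_1$ is locally constant in $\D$, and it equals $1$ near $\partial\D$. Therefore $k_0=1$ and $g^2=a_1/a_2>0$. By continuity $g$ is real and positive.

Now \eqref{liou} and a partition of unity give $B_2(g,g\phi)=\int b_1\phi$ for all $\phi\in C_c^\infty(\D)$. Both integrands vanish outside $\Omega$. By density, this is \eqref{geq}.
\end{proof}

\begin{cor}\label{dot}
Let two admissible pairs have the same Cauchy data. Then $a_1=a_2$ and $b_1=b_2$ a.e.\ in each of the following cases.
\begin{enumerate}
\item $b_j=q_j+i\omega$, with real $q_j\in L^p(\Omega)$ and the same real $\omega\ne0$.
\item $a_1$ and $a_2$ take at most countably many values. The values need not be known, and the sets on which they are taken may be arbitrary measurable sets.
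\end{enumerate}
\end{cor}
\begin{proof}
In case (1), \eqref{inv} gives $g=1$. In case (2), $g=\sqrt{a_1/a_2}$ takes countably many values off a null set. The gradient of a Sobolev function vanishes a.e.\ on each level set. So $\nabla g=0$, and $g=1$. In both cases \eqref{geq} then gives the result.
\end{proof}

In case (2) the imaginary part of $b$ is recovered too, so the speed of light may be unknown and variable when the light is modulated.

We finish with the Bayesian setting. Fix $K>1$ and a known $\omega\in\R$. Let $X\subset L^1(\Omega)^2$ be the set of pairs $(a,q)$ with values in $[K^{-1},K]$. If $\omega=0$, require in addition that $a$ take values in a fixed finite set. Let $(f_i)$ be a dense sequence in $L^2(\partial\Omega)$. We observe
\[
y_k=\int_{\partial\Omega}f_{j_k}\,\mathcal R_{a,q+i\omega}f_{i_k}\,dS+e_k,\qquad k=1,2,\dots,
\]
where the $e_k$ are independent standard complex Gaussians and every pair of indices occurs infinitely often.

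\begin{cor}
Let $\mu^0$ be a Borel prior on $X$, for instance the law of the coefficients under a level-set prior of \cite{ASK}. For $\mu^0$-almost every true pair, the posterior given $y_1,\dots,y_N$ of every $L^1$-neighborhood of that pair tends to $1$ almost surely as $N\to\infty$.
\end{cor}
\begin{proof}
The space $X$ is Polish. The means of the $y_k$ are continuous on $X$, by the energy estimate used in \cite[Section 3]{ASK}. By Corollary \ref{dot} they separate points, so the pair is a Borel function of these means. By the law of large numbers, it is almost surely a measurable function of the data. Doob's consistency theorem \cite[Section 6.2]{GV} states that this implies the conclusion.
\end{proof}

\section{Conclusion}\label{s7}
We have shown that, in the plane, full Cauchy data determine a uniformly positive bounded measurable scalar diffusion coefficient and a complex $L^p$ coefficient, $p>1$, up to the gauge of Arridge and Lionheart. One nonzero modulation frequency removes the gauge when the speed of light is known. A countable set of diffusion values removes it as well. This supplies identifiability for the media generated by the level-set priors of \cite{ASK}, however rough their interfaces are.

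The result is qualitative and concerns complete data. We obtain no stability estimate or contraction rate, and we make no uniqueness claim for a fixed finite set of boundary elements. Local data and non-real diffusion coefficients are not covered.

\end{document}
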